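# Infinite-width sparse coding has no spurious minima on self-decomposable features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coding models trained by natural-gradient flow find better features as their dictionaries widen. Their objective, however, is nonconvex even at infinite width. We show that it is benign for a broad class of data. We study the population likelihood of a Bernoulli sparse coding model with learned firing probabilities and known Gaussian noise. The true features are self-decomposable, with finite event rate and variance; Gamma and Laplace features are examples. Their overcompleteness, coherence and relative frequencies are arbitrary. A single identity shows that every incorrect model is improved either by shrinking all its atoms or by adding a true feature. The truth is therefore the only local minimum at infinite width.

For bounded feature events we obtain two further results. First, a width-$K$ model that neither shrinkage nor resampling one latent can improve has excess reconstruction error $O(\sqrt{W/K})$, where $W$ measures its total activity. The constant does not depend on the dimension or the number of features. Second, with exact inference, a prior floor, a norm cutoff and a decaying decoder rate, randomly initialized natural-gradient flow approaches the optimum and recovers every feature direction as width and time grow. This last result has no rate. For features of fixed amplitude, the infinite-width flow can be trapped.

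## 1 Introduction

Sparse coding explains each input as a sparse combination of learned atoms (Olshausen and Field, 1996; Lewicki and Sejnowski, 2000). Sparse autoencoders (SAEs) apply the idea to neural activations (Bricken et al., 2023). Their use for interpretation assumes that training finds the features that generated the data.

Vafaii et al. (2026) introduced BeFOND, a Bernoulli sparse coding model whose atoms and firing probabilities follow natural-gradient flow on a free energy. It recovers rare synthetic features, and on language-model activations it keeps improving with width after other SAEs plateau. Buhai et al. (2020) had also observed that extra latents help likelihood-based models recover the true ones. The learning theorem for BeFOND concerns a decoder update with the inferred codes frozen, which is a quadratic problem. It leaves open whether the coupled problem leads to the true dictionary, and why width should help.

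The usual explanation of width is that the loss becomes convex in the distribution of neurons (Chizat and Bach, 2018). That explanation is unavailable here. Latents fire together, so their laws are convolved, and the likelihood remains nonconvex at infinite width.

We use a property of the data in place of convexity. A random vector $x$ is *self-decomposable* if, for every $c\in(0,1)$, it has the law of $cx+\xi_c$ for some independent $\xi_c$. Many classical sparse priors have this property, and it survives multiplication by any dictionary and the addition of Gaussian noise. Apply the channel $x\mapsto cx+\xi_c$ to a model. The channel fixes the data law, so it cannot increase the KL divergence from data to model. It also maps a wide sparse coding model to another one: it shrinks the atoms, adds the true features, and restores the noise. Letting $c$ decrease to zero gives a monotone path from any model to the truth. Our results come from an exact infinitesimal form of this observation.

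The paper is organized around four contributions, under the data assumptions of Section 2.

**(1)** We prove that the population likelihood has no spurious local minima at infinite width, for any true dictionary (Section 3).

**(2)** We bound the error of finite models that cannot be improved by shrinking or by resampling one latent. The bound is dimension-free and accounts for approximate inference (Section 4.1).

**(3)** For bounded events and exact inference, we prove global convergence of natural-gradient learning with a prior floor, a norm cutoff and a decaying decoder rate. We deduce recovery of every feature direction (Sections 4.2 and 4.3).

**(4)** We show that infinite-width convergence can fail without self-decomposability, even when the model class contains the data law (Section 4.4).

## 2 Background and Related Work

**Notation.** We write $\mathcal N$ for the standard Gaussian density on $\mathbb R^M$, $B_R$ for the closed ball of radius $R\ge1$, and $|\nu|$ for the mass of a measure. The bounded-Lipschitz norm is $\|\cdot\|_{\rm BL}$.

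**Sparse coding and free energy.** A *Bernoulli model* of width $K$ has atoms $\Phi=(\phi_1,\dots,\phi_K)$ and priors $\pi_i\in[0,1)$. It generates

$$x=y+\varepsilon,\qquad y=\Phi z,\qquad z_i\overset{\rm ind}{\sim}\operatorname{Bernoulli}(\pi_i),\qquad \varepsilon\sim\mathcal N .$$

Let $p$ be its density and $p_*$ the data density. The symbol $\mathbb E$ averages over $x\sim p_*$, and over the model's posterior for $(y,z,\varepsilon)$ given $x$. We put $\bar r_i=\mathbb E z_i$. Under exact inference, the expected free energy is, up to a constant,

$$F=D_{\rm KL}(p_*\,\|\,p).$$

**Infinite width.** As the priors become small and $\sum_i\pi_i\delta_{\phi_i}\to\nu$, the vector $y$ becomes the sum of the points of a Poisson process with intensity $\nu$. An *infinite-width model* is such a measure $\nu$, with $\int(|\phi|+|\phi|^2)\,d\nu<\infty$. Mass at the origin has no effect, and we identify measures that differ only there.

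**Self-decomposable features.** Except where stated otherwise, the data are

$$x=s+\varepsilon_*,\qquad s=\sum_n e^{-\tau_n}a_n,\qquad \varepsilon_*\sim\mathcal N\ \text{ independent of } s. \tag{1}$$

Here $(\tau_n,a_n)$ is a Poisson process on $(0,\infty)\times\mathbb R^M$ with intensity $d\tau\,\kappa(da)$. The *event measure* $\kappa$ has finite mass and finite second moment. We set $k=\max\{1,|\kappa|\}$, and say that *events are bounded* if $\kappa$ is supported in $B_R$.

Equation (1) is the classical representation of a self-decomposable law (Jurek and Vervaat, 1983; Sato, 1999), in the case of finite rate and no drift. It is itself an infinite-width model, with $\nu_*(A)=\int_0^\infty\kappa(e^\tau A)\,d\tau$.

When $\kappa$ is carried by lines, $s=\sum_j z_j^*\phi_j^*$ has independent features. Exponentially distributed events of rate $\alpha_j$ along $\phi_j^*$ give a Gamma feature of shape $\alpha_j$, which is rarely far from zero when $\alpha_j$ is small. Two opposite rays of rate one give a Laplace feature. The assumption says that, on a logarithmic scale, weak contributions of a feature are at least as frequent as strong ones. Nothing is assumed about the directions. There may be infinitely many, and they may be arbitrarily close.

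**Guarantees for dictionary learning.** Benign landscapes are known for surrogate objectives on complete dictionaries (Sun et al., 2017) and on incoherent tight frames (Qu et al., 2020). Alternating updates converge for incoherent dictionaries after a special initialization (Arora et al., 2015). Moment methods run in polynomial time under nondegeneracy conditions (Goyal et al., 2014), and we do not compete with them on running time.

For SAEs, Chen et al. (2025) analyze a bias-adaptation algorithm on random features. Peng et al. (2026) prove recovery by near-optimal dictionaries under a restricted isometry condition. Penalized sparse coding becomes convex at large width, but then has optimal solutions with one atom per data point (Bach et al., 2008; Dorrell, 2026). We know of no earlier global landscape or convergence theorem for the overcomplete likelihood with an arbitrary dictionary.

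**Optimization over measures.** Global optimality of particle flows has been proved for objectives that are convex in the measure (Chizat and Bach, 2018; Chizat, 2022; Yan et al., 2024). Wang et al. (2026) removed the convergence hypothesis for Gaussian mixtures, and De Castro et al. (2026) use particle births. Testing optimality with a spare unit (Haeffele and Vidal, 2017) and adding units greedily (Li and Barron, 2000) come from the same convex setting. Lindo et al. (2015) fit Lévy measures by descent on measures.

Our identity combines the Stein equation of a self-decomposable law (Arras and Houdré, 2019) with the relative de Bruijn identity (Verdú, 2010). Both are known. Our contribution is their use to control the likelihood landscape and the learning dynamics.

## 3 Every incorrect model has a descent direction

Let $m(x)=\mathbb E[y\mid x]$ be the model's reconstruction and $m_*(x)=\mathbb E[s\mid x]$ the Bayes-optimal one. The *excess reconstruction error* is

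$$I=\mathbb E|m-s|^2-\mathbb E|m_*-s|^2=\mathbb E|m-m_*|^2,\qquad \bar I=\min\{I,1\}.$$

Put $f=\log(p_*/p)$. Tweedie's formula $m=x+\nabla\log p$ gives $\nabla f=m_*-m$. Hence $I=0$ only if $p=p_*$. Define

$$S=\mathbb E[y\cdot\varepsilon],\qquad g(a)=\mathbb E\,\frac{p(x-a)}{p(x)},\qquad \ell(a)=\mathbb E[f(x+a)-f(x)].$$

The quantity $S$ is the rate at which $F$ increases under *shrinkage* $y\mapsto(1-t)y$. The quantity $g(a)-1$ is the rate at which $F$ decreases when a dead latent with atom $a$ starts to fire.

**Theorem 3.1 (No spurious minima).** *Let the data satisfy (1).*

*(a) For every law of $y$ with finite second moment,*

$$\boxed{\;I+S\;=\;\int\ell\,d\kappa\;\le\;\int\log g\,d\kappa\;}\tag{2}$$

*(b) Let a Bernoulli or infinite-width model have $p\ne p_*$. Then either every sufficiently small shrinkage strictly decreases $F$, or there is $a\in\operatorname{supp}\kappa$ such that adding the atom $a$ with any sufficiently small positive weight does so. In particular, $\nu_*$ is the only local minimum of $F$ among infinite-width models.*

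Here "local" may refer to any topology in which the two moves are continuous. Once shrinkage stops helping, the learning signal on the true features adds up to at least the whole excess reconstruction error. This holds for any current dictionary, including one that has merged or omitted features. Appendix A.2 gives the proof.

## 4 Finite width, learning dynamics, and feature recovery

### 4.1 Width: resampling one latent escapes poor models

Resampling unused latents is a standard step in SAE training (Bricken et al., 2023). Call a Bernoulli model *$\gamma$-stable* if $F$ cannot be lowered by more than $\gamma$ through either of the following moves:

- a shrinkage $\Phi\mapsto(1-t)\Phi$ with $t\in[0,1]$;
- a replacement of the atom and prior of one latent.

Measure the model's total activity and the tail of the events by

$$W=1+\sum_i\big(\pi_i+\bar r_i|\phi_i|^2\big)+\mathbb E|\Phi z|^2,\qquad \delta_R=\int_{|a|>R}|a|^2\,\kappa(da).$$

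**Theorem 4.1 (Dimension-free error at finite width).** *Let the data satisfy (1). For every $R\ge1$, every $\gamma$-stable model of width $K$ satisfies*

$$\bar I\;\le\;\max\Big\{8\delta_R,\;\;12\,k\,e^{3R^2}\sqrt{W\,(K^{-1}+\gamma)}\Big\}.$$

For bounded events the first term vanishes. The second does not involve the dimension, the coherence, the number of features or the smallest frequency. It is exponential in the squared signal-to-noise ratio $R^2$ of one event. The proof compares the gain from adding a true feature with the cost of deleting the least useful latent (Appendix A.3).

**Approximate inference.** Suppose training uses a restricted posterior, such as a factorized family or an encoder, and that neither move lowers its free energy. If the variational gap is at most $\gamma$ at the models reached by these moves, the current model is $\gamma$-stable. Theorem 4.1 then bounds the error of the learned generative model by the square root of the inference gap and the inverse width. The quantities $I$ and $W$ still refer to its exact posterior.

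**Exactly sparse codes.** Suppose events are bounded, and delete from (1) all terms with $e^{-\tau_n}<t_0$, where $t_0R\le1$. Each input now contains $|\kappa|\log(1/t_0)$ events on average. Theorem 4.1 holds for these data with $\delta_R$ replaced by $2kRt_0$.

Growing the dictionary removes the dependence on $W$.

**Corollary 4.2 (Growing dictionaries).** *Let events be bounded, and start from the empty model. In each round, add the best latent with atom in $B_R$ and prior at most $1/2$. Then apply any training that does not increase $F$, and finish with the best shrinkage. The resulting models of width $n$ satisfy*

$$\min_{n<K}\bar I_n\le 4k^2Re^{3R^2}K^{-1/2}.$$

*If all atoms remain in $B_R$, then also $F_n\to0$.*

### 4.2 Learning: natural-gradient flow reaches the global minimum

The preceding results involve a search for a new atom. We now show that a wide, randomly initialized model needs no such search. We use the fixed-prior learning equations of Vafaii et al. (2026), with exact posterior moments, a soft prior floor and a smooth norm cutoff:

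$$\dot\pi_i=\bar r_i-\pi_i+\lambda(t)\,\pi_i(0)(1-\pi_i),\qquad \dot\Phi=\eta(t)\,\mathbb E[\varepsilon z^\top]\,D_\chi E_p^{-1}D_\chi . \tag{3}$$

Here $E_p=\operatorname{diag}(\pi_i(1-\pi_i))+\pi\pi^\top$ is the decoder Fisher factor, and $D_\chi=\operatorname{diag}\chi(\phi_i)$. The cutoff $\chi:\mathbb R^M\to[0,1]$ is smooth and vanishes at the origin and outside $B_R$. It may equal one on any closed annulus inside the ball. The schedules are continuous and satisfy

$$0\le\eta(t)\le\eta_0(1+t)^{-1/2},\qquad \lambda(t)=\lambda_0(1+t)^{-2},\qquad \eta_0,\lambda_0>0 .$$

Let $\nu_0$ be a finite measure on $B_R$ that dominates a positive multiple of Lebesgue measure there. For $K>|\nu_0|$, draw the atoms independently from $\nu_0/|\nu_0|$ and set $\pi_i(0)=|\nu_0|/K$. Write $\theta_K(t)$ for the solution of (3), and $\nu_t$ for its infinite-width limit, given in (10) below.

**Theorem 4.3 (Global convergence).** *Let the data satisfy (1) with bounded events. For all $\nu_0,\chi,\eta,\lambda$ as above, $F(\nu_t)\to0$. Moreover, almost surely,*

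$$\lim_{T\to\infty}\ \limsup_{K\to\infty}\ \sup_{t\ge T}\ F(\theta_K(t))=0 .$$

The theorem does not assume that the trajectory converges, and the constants $\eta_0,\lambda_0$ are arbitrary. The proof uses Fisher preconditioning in an essential way. A latent at a point where $g>1$ grows exponentially, however small its prior. If such points persisted, the flow would dissipate an infinite amount of free energy (Appendix A.4).

### 4.3 Recovery: the learned atoms align with the true features

A feature of continuous amplitude is represented by several Bernoulli atoms on one line. We therefore compare activation mass on the space of lines $[\phi]$ through the origin:

$$\mathcal A^\delta=\sum_{|\phi_i|\ge\delta}\min\{\pi_i,1-\pi_i\}\,|\phi_i|\,\delta_{[\phi_i]},\qquad \mathcal A_*=\int|a|\,\delta_{[a]}\,\kappa(da).$$

For nonnegative features with unit directions, $\mathcal A_*=\sum_j\mathbb E[z_j^*]\,\delta_{[\phi_j^*]}$.

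**Proposition 4.4 (Feature recovery).** *Let the data satisfy (1). For every $\epsilon>0$ there are $\delta,\epsilon'>0$ such that every Bernoulli model, of any width, with atoms in $B_R$ and $F\le\epsilon'$ satisfies $\|\mathcal A^\delta-\mathcal A_*\|_{\rm BL}\le\epsilon$.*

Thus the procedures of Theorem 4.3 and Corollary 4.2, with atoms kept in $B_R$, recover every feature direction up to sign, however rare the feature. Each direction receives the correct activation mass. Atoms of norm at least $\delta$ that lie away from the true lines carry vanishing mass.

### 4.4 Failure: width alone does not remove traps

**Proposition 4.5 (A trap at infinite width).** *Let $M=1$ and $R=7$, and let $L=6.28\ldots$ be the period of the sine function. Replace $s$ in (1) by $L$ times a Poisson variable of mean $6$, so that the data law is the infinite-width model $6\delta_L$. There are admissible $\nu_0$ and $\lambda_0$ for which $\inf_tF(\nu_t)>0$, for every admissible $\chi$ and $\eta$.*

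The obstruction is a winding number that descent cannot change (Appendix A.6). Theorem 4.3 therefore depends on the amplitude distribution of the features, and does not follow from overparameterization alone.

## 5 Conclusion and Discussion

For self-decomposable features, the infinite-width sparse coding likelihood has no spurious minima, whatever the geometry of the dictionary. Width and learned firing probabilities make the model class closed under a channel that fixes the data. This closure yields finite-width error bounds and, for bounded events, convergence of natural-gradient learning.

**Limitations.** All results concern the population objective with known noise. Theorem 4.3 requires exact inference, which is intractable in general, and we do not show that factorized inference has a small gap. That theorem gives no rate. Its proof relies on the initial atoms covering the ball, which takes width exponential in the dimension. Theorem 4.1 and Corollary 4.2 have dimension-free width, but finding the best new atom is a nonconvex search. Polynomial-time guarantees and constant decoder rates remain open.

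## Appendix A: Proofs

### A.1 Basic estimates

Let $\mu$ be the model's prior law of $y$, with $\int|y|^2d\mu\le V$. We have $\mathbb E[e^{|\varepsilon|^2/2}\mid x]=\mathcal N(0)/p(x)$. Jensen's inequality also gives $p(x)\ge\mathcal N(0)e^{-(|x|+\sqrt V)^2/2}$. Consequently,

$$\mathbb E[|\varepsilon|^2\mid x]\le(|x|+\sqrt V)^2,\qquad |\nabla\log p(x)|\le|x|+\sqrt V,\qquad |\log p(x)|\le C(1+|x|^2). \tag{4}$$

The same bounds hold for $p_*$. They justify the integrations by parts and interchanges of integrals in Appendices A.2 and A.3.

Directly from the Gaussian density,

$$p(x+v)/p(x)=\mathbb E[e^{-v\cdot\varepsilon-|v|^2/2}\mid x]. \tag{5}$$

Apply this to $\rho_v(x)=p_*(x+v)/p_*(x)$. Since $\varepsilon_*$ is standard Gaussian, Jensen's inequality yields

$$\mathbb E\rho_v^q\le e^{q(q-1)|v|^2/2}\qquad(q\notin(0,1)). \tag{6}$$

Shrinkage multiplies $p(x)$ by $\mathbb E[e^{-ty\cdot\varepsilon-t^2|y|^2/2}\mid x]$. By Jensen's inequality again,

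$$F(\text{shrunk model})\le F+tS+\tfrac12t^2\,\mathbb E|y|^2 . \tag{7}$$

**Lemma A.1 (Compactness).** *Bernoulli and infinite-width models with atoms in $B_R$ and $F\le F_1$ have uniformly bounded $\int|y|^2d\mu$. If $I\to0$ along a sequence of such models, then $F\to0$.*

*Proof.* Take a ball $A$ with $p_*(A)\ge1/2$. Data processing gives $p(A)\ge e^{-2F_1}/4$.

Each coordinate of $y$ is a sum of independent variables bounded by $R$, or a limit of such sums. If its variance is $\sigma^2$, the Berry–Esseen theorem bounds the probability of any interval of length $l$ by $C(l+R)/\sigma$. Hence $\sigma$ is bounded, and Chebyshev's inequality then bounds the mean.

The laws $\mu$ are therefore tight. Along a weakly convergent subsequence, $p$ and $\nabla p$ converge pointwise. If $I\to0$, Fatou's lemma shows that the limit density is $p_*$. Dominated convergence and (4) give $F\to0$. ∎

### A.2 The descent identity

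*Proof of Theorem 3.1(a).* We compute $\mathbb E[s\cdot\nabla f(x)]$ in two ways. The Mecke formula for Poisson processes (Last and Penrose, 2017) gives

$$\mathbb E[s\cdot\nabla f(x)]=\int\!\!\int_0^\infty e^{-\tau}a\cdot\mathbb E\nabla f(x+e^{-\tau}a)\,d\tau\,\kappa(da)=\int\!\!\int_0^1a\cdot\mathbb E\nabla f(x+ta)\,dt\,\kappa(da)=\int\ell\,d\kappa .$$

Conditioning on $x$ instead gives

$$\mathbb E[s\cdot\nabla f]=\mathbb E[m_*\cdot(m_*-m)]=I+\mathbb E[m\cdot(m_*-m)].$$

Gaussian integration by parts shows that $\mathbb E[m\cdot(x-m_*)]=\mathbb E[m\cdot\varepsilon_*]=\mathbb E\operatorname{div}m$. Also $\operatorname{div}m=\mathbb E[|y|^2\mid x]-|m|^2$. Therefore

$$\mathbb E[m\cdot(m_*-m)]=\mathbb E[m\cdot x]-\mathbb E|y|^2=S .$$

Finally, Jensen's inequality gives

$$e^{\ell(a)}\le\mathbb Ee^{f(x+a)-f(x)}=\int p(x)\frac{p_*(x+a)}{p(x+a)}\,dx=g(a).\qquad∎$$

Write $b=e^{6R^2}$. For a Bernoulli model, let $p_{-i}$ be the density without latent $i$. Put $d_i=\log(p/p_{-i})$, so that $\mathbb Ed_i$ is the cost of deleting that latent.

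**Lemma A.2 (Adding and replacing a latent).** *Let $|a|\le R$ and $0<o\le1$, and put*

$$\Gamma(a,o)=o\,\ell(a)-o^2b\,(1+\sqrt I).$$

*Adding a Bernoulli latent with atom $a$ and prior odds $o$ to any model lowers $F$ by at least $\Gamma(a,o)$. In a Bernoulli model with $\pi_i\le1/2$, substituting it for latent $i$ lowers $F$ by at least $\Gamma(a,o)-2(\mathbb Ed_i+\pi_i)$.*

*Proof.* Put $\rho=\rho_{-a}$, $w=o\rho/(1+o\rho)$ and $u(x)=f(x)-f(x-a)$. Then $p(x-a)/p(x)=\rho e^u$. The density $p'$ after substitution satisfies

$$\frac{p'(x)}{p(x)}=\frac{1+o\rho}{1+o}\Big[(1-w)e^{-d_i(x)}+w\,e^{u(x)-d_i(x-a)}\Big].$$

For addition, the same formula holds with $d_i=0$. By concavity of the logarithm, $F$ decreases by at least

$$\mathbb E\log\frac{1+o\rho}{1+o}+\mathbb E[wu]-\int\tilde p\,d_i,\qquad \tilde p=(1-w)p_*+(wp_*)(\cdot+a). \tag{8}$$

By (6), the first term is at least $-o^2e^{R^2}/2$.

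For the second term, $\mathbb E[\rho u]=\ell(a)$ and $|w-o\rho|\le o^2\rho^2$. Write $u=\int_0^1a\cdot\nabla f(x-ta)\,dt$ and change variables. The Cauchy–Schwarz and Hölder inequalities, followed by (6), give

$$\mathbb E[\rho^2|u|]\le R\int_0^1\mathbb E\big[\rho_{(t-1)a}^2\,\rho_{ta}^{-1}\,|\nabla f|\big]dt\le R\sqrt I\,\sup_{t\in[0,1]}\big(\mathbb E\rho_{(t-1)a}^6\big)^{1/3}\big(\mathbb E\rho_{ta}^{-6}\big)^{1/6}\le Re^{5R^2}\sqrt I .$$

Thus the first two terms of (8) sum to at least $\Gamma(a,o)$.

For the last term, $\tilde p$ is a probability density with $\tilde p\le(1+o)p_*\le2p_*$. Since $d_i\ge\log(1-\pi_i)$,

$$\int\tilde p\,d_i\le2\big(\mathbb Ed_i-\log(1-\pi_i)\big)+\log(1-\pi_i)\le2(\mathbb Ed_i+\pi_i).\qquad∎$$

*Proof of Theorem 3.1(b).* Since $p\ne p_*$, we have $I>0$. If $S<0$, a small shrinkage decreases $F$ by (7). Otherwise (2) gives $a\in\operatorname{supp}\kappa$ with $\ell(a)>0$, and Lemma A.2 applies with $R=\max\{1,|a|\}$ and small $o$.

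For an infinite-width model, adding $o\delta_a$ to $\nu$ produces a density at least $e^{-o}(p+o\,p(\cdot-a))$. This changes the bound of Lemma A.2 by only $O(o^2)$. Finally, $p=p_*$ forces $\nu=\nu_*$ by uniqueness of the Lévy measure. ∎

### A.3 Finite width

**Lemma A.3 (Gain from a true feature).** *Suppose $\bar I>0$, $\bar I\ge8\delta_R$ and $S\ge-\bar I/4$. With $o=\bar I/(8kb)$, some $a\in B_R\cap\operatorname{supp}\kappa$ satisfies*

$$\Gamma(a,o)\ge\frac{\bar I(\bar I+2S)}{16k^2b}.$$

*Proof.* We have $\mathbb E\log\rho_a\le0$. By (5), $\mathbb E\log[p(x)/p(x+a)]\le a\cdot\mathbb E\varepsilon+|a|^2/2$. Moreover $|\mathbb E\varepsilon|=|\mathbb E(m_*-m)|\le\sqrt I$. Hence $\ell(a)\le|a|\sqrt I+|a|^2/2$, and (2) gives

$$\int_{B_R}\ell\,d\kappa\ \ge\ I+S-\delta_R(1+\sqrt I). \tag{9}$$

The right side is positive under our hypotheses. Some $a$ therefore has $\ell(a)$ at least $1/k$ times this quantity. Then

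$$\Gamma(a,o)\ge\frac ok\Big(I+S-\tfrac14\bar I(1+\sqrt I)\Big)\ge\frac ok\Big(\frac{\bar I}2+S\Big).\qquad∎$$

*Proof of Theorem 4.1.* Let $Q=k^2bW(K^{-1}+\gamma)$, and suppose that $\bar I>8\delta_R$ and $\bar I>12\sqrt Q$. Then $Q<1/144$. In particular $\gamma<1/144$ and $\sum_i\pi_i<K/144$, so at least half the latents have $\pi_i\le1/2$.

Stability and (7) give $S\ge-\gamma/t-tW/2$ for $0<t\le1$. Optimizing over $t$,

$$S\ge-\sqrt{2\gamma W}\ge-\sqrt{2Q}\ge-\bar I/8 .$$

Next, $p_{-i}/p=\mathbb E[e^{-z_i(\phi_i\cdot\varepsilon+|\phi_i|^2/2)}\mid x]$. Jensen's inequality gives $\mathbb Ed_i\le\mathbb E[z_i\phi_i\cdot\varepsilon]+\bar r_i|\phi_i|^2/2$. Summing over $i$,

$$\sum_i(\mathbb Ed_i+\pi_i+\gamma)\le S+W+K\gamma .$$

Every summand is nonnegative, because deletion is a replacement with prior zero. Some $i$ thus has $\pi_i\le1/2$ and $\mathbb Ed_i+\pi_i\le2(S+W)/K+\gamma$. Replace it by the latent of Lemma A.3. Stability and Lemma A.2 yield

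$$\frac{\bar I(\bar I+2S)}{16k^2b}\le\frac{4(S_++W)}K+3\gamma,\qquad S_+=\max\{S,0\}.$$

Since $\bar I\ge\bar I^2>144k^2b/K$, the coefficient of $S_+$ is larger on the left than on the right. Using $S\ge S_+-\bar I/8$, we obtain $\frac34\bar I^2\le64Q$. This contradicts $\bar I^2>144Q$. ∎

*Exactly sparse codes.* For the truncated data, the Mecke calculation gives $I+S=\int[\ell(a)-\ell(t_0a)]\,\kappa(da)$. By (6),

$$|\ell(v)|\le|v|\int_0^1\mathbb E[\rho_{-tv}|\nabla f|]\,dt\le|v|e^{|v|^2/2}\sqrt I .$$

So (9) holds with $2kRt_0$ in place of $\delta_R$. The rest of the proof is unchanged.

*Proof of Corollary 4.2.* By (7), the model has $S\ge0$ after each round. Lemmas A.2 and A.3 give $F_n-F_{n+1}\ge\bar I_n^2/(16k^2b)$. Convexity of KL gives $F_0\le\mathbb E|s|^2/2\le k^2R^2$. Hence $\sum_n\bar I_n^2\le16k^4R^2b$, which proves the bound. It also gives $I_n\to0$, and Lemma A.1 proves the last claim. ∎

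### A.4 Global convergence

Constants $C,c>0$ may depend on the data, $M$, $R$, $\chi$, $\nu_0$ and the schedules. They do not depend on time or width unless stated.

**Step 1: the infinite-width flow.** Since events are bounded, $p_*$ has all exponential moments. For models with $\int|y|^2d\mu\le V$, (4) gives

$$|\partial^\alpha p(x-\phi)|/p(x)\le C_{\alpha,V}\,e^{C|x|}\qquad(|\phi|\le2R).$$

To include derivatives here, bound each derivative of $\mathcal N$ by a multiple of a finite sum of translates of $\mathcal N$.

The first variation of $p(x)$ in $\nu(d\psi)$ is $p(x-\psi)-p(x)$. Those of $F$ and $g(\phi)$ are therefore $1-g(\psi)$ and

$$H(\phi,\psi)=\mathbb E\Big[\frac{p(x-\phi-\psi)}{p(x)}-\frac{p(x-\phi)\,p(x-\psi)}{p(x)^2}\Big].$$

The functions $g$ and $H$ have bounded derivatives of each order on $B_R$ and $B_R\times B_R$, uniformly for fixed $V$. Also $H(\phi,0)=0$. Interpolating linearly between measures shows that $\nu\mapsto g\in C^2(B_R)$ is Lipschitz for $\|\cdot\|_{\rm BL}$ on sets of bounded mass.

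An atom initially at $\phi$ has position $X_t(\phi)$ and relative weight $w_t(\phi)$, with $X_0=\mathrm{id}$ and $w_0=1$. They solve

$$\dot X_t=\eta\,v_t(X_t),\qquad \dot w_t=(g_t(X_t)-1)w_t+\lambda,\qquad \nu_t=(X_t)_\#(w_t\nu_0), \tag{10}$$

where

$$v=\chi\,(\chi\nabla g-h),\qquad h=\frac{\int\chi\nabla g\,d\nu}{1+|\nu|}.$$

Picard iteration gives a unique local solution, and atoms stay in $B_R$. Differentiating $F$ and using $g\ge0$ gives

$$\dot F\le-D(t)+\lambda|\nu_0|,\qquad D=\int(g-1)^2d\nu+\eta\Big(\int|\chi\nabla g-h|^2d\nu+|h|^2\Big). \tag{11}$$

Thus $F$ is bounded, and Lemma A.1 supplies one value of $V$ for all times. The bounds on $g$, $H$ and $v$ are then uniform in time, so the solution is global. By (11), $F(\nu_t)$ converges and $\int_0^\infty D\,dt<\infty$.

**Step 2: three estimates.** First, $\frac d{dt}|\nu_t|\le\sqrt{|\nu_t|D}+\lambda|\nu_0|$. Integration and Cauchy–Schwarz give

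$$|\nu_t|\le C(1+t). \tag{12}$$

Second, $X_t$ is a diffeomorphism of $B_R$ whose Jacobian determinant is at most $\exp(C\int_0^t\eta)\le e^{C\sqrt t}$. From $\dot w\ge-w+\lambda$ we get $w_t\ge\lambda(t)/e$ for $t\ge1$. Hence

$$\nu_t\ge e^{-C_0\sqrt t}\,\mathrm{Leb}\quad\text{on }B_R\qquad(t\ge1). \tag{13}$$

Third,

$$\partial_tg(\phi)=\int H(\phi,\cdot)(g-1)\,d\nu+\eta\int\nabla_\psi H(\phi,\cdot)\cdot v\,d\nu+\lambda\int H(\phi,X_t)\,d\nu_0 .$$

Both $|H(\phi,\psi)|$ and $\chi(\psi)$ are at most $C|\psi|$, and $\int|\psi|^2d\nu\le V$. Cauchy–Schwarz gives $|\partial_tg|\le C(\sqrt D+\lambda)$. Since $\nabla g\cdot v\ge-|h|^2/4$, every trajectory satisfies

$$\frac d{dt}\,g_t(X_t)\ge-C(\sqrt D+\lambda)-D . \tag{14}$$

**Step 3: violations of optimality cannot persist.** Fix $\delta\in(0,1)$ and define

$$\mathcal T_1=\Big\{t\ge1:\int|g_t-1|\,d\nu_t\ge\delta\Big\},\qquad \mathcal T_2=\Big\{t\ge1:\max_{B_R}g_t\ge1+\delta\Big\}.$$

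On $\mathcal T_1$, (12) gives $D(t)\ge\delta^2/|\nu_t|\ge c\delta^2/t$. Thus $\int_{\mathcal T_1}dt/t<\infty$.

Put $A=2(C_0+2)/\delta$. We claim that some $c_\delta>0$ satisfies

$$\int_t^{t+A\sqrt t}D\ \ge\ c_\delta/\sqrt t\qquad\text{for all large }t\in\mathcal T_2 . \tag{15}$$

Suppose this fails at a large $t\in\mathcal T_2$. Then the integral of $\sqrt D$ over the window is at most $\sqrt{Ac_\delta}$. If $c_\delta$ is small enough, (14) shows that $g$ falls by at most $\delta/4$ along any trajectory during the window.

The set $\{\phi\in B_R:g_t(\phi)\ge1+3\delta/4\}$ has volume bounded below in terms of $\delta$, because $g_t$ is uniformly Lipschitz. By (13), its mass is at least $e^{-(C_0+1)\sqrt t}$ for large $t$. This mass grows at rate at least $\delta/2$ throughout the window, and so reaches $e^{\sqrt t}$. That contradicts (12), and proves (15).

Multiply (15) by $t^{-1/2}$ and integrate over large $t\in\mathcal T_2$. By Fubini's theorem, the left side is at most a constant times $\int D<\infty$. Hence $\int_{\mathcal T_2}dt/t<\infty$.

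For every $\delta$, arbitrarily large times therefore lie outside both sets. Recall that $g(0)=1$. We obtain $t_n\to\infty$ with

$$\int|g-1|\,d\nu\to0,\qquad \delta_n:=\max_{B_R}g-1\to0 .$$

**Step 4: applying the identity.** We show that $\liminf S\ge0$ along $t_n$. The Mecke formula for the model gives $S=\int\phi\cdot\nabla g\,d\nu$. The uniform $C^2$ bound and $g\le g(0)+\delta_n$ imply $\nabla g(0)\to0$.

Fix $r,\tau\in(0,1)$. For $|\phi|\le r$, Taylor expansion at zero gives

$$\phi\cdot\nabla g(\phi)=2(g(\phi)-1)-\phi\cdot\nabla g(0)+O(|\phi|^3).$$

Here $|\int_{B_r}\phi\,d\nu|\le\sqrt V+V/r$. These atoms thus contribute at least $-Cr-o(1)$ to $S$.

For $|\phi|>r$, expand the inequality $g((1-\tau)\phi)\le1+\delta_n$ around $\phi$. This gives

$$\phi\cdot\nabla g(\phi)\ge\frac{g(\phi)-1-\delta_n}\tau-C\tau|\phi|^2 .$$

These atoms have mass at most $V/r^2$, so they contribute at least $-C\tau-o(1)$. Letting $r,\tau\to0$ proves $\liminf S\ge0$.

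Now (2) gives $I\le k\delta_n-S$, so $I\to0$ along $t_n$. Lemma A.1 gives $F(\nu_{t_n})\to0$. Since $F(\nu_t)$ converges, its limit is zero.

**Step 5: finite width.** Solutions of (3) exist for all time. Indeed, atoms stay in $B_R$, and both $\pi_i$ and $1-\pi_i$ decay at most exponentially. We have

$$\nabla_\Phi F=-\mathbb E[\varepsilon z^\top],\qquad \frac{\partial F}{\partial\pi_i}=\frac{\pi_i-\bar r_i}{\pi_i(1-\pi_i)} .$$

It follows that $\dot F\le\lambda|\nu_0|$ at every width.

Fix $T$, and allow constants to depend on it. Let $\nu^K_t=\sum_i\pi_i\delta_{\phi_i}$ and

$$\zeta(t)=\max_i\Big(|\phi_i(t)-X_t(\phi_i(0))|+\Big|\frac{\pi_i(t)}{\pi_i(0)}-w_t(\phi_i(0))\Big|\Big).$$

While $\zeta\le1$ on $[0,T]$, all priors are $O(1/K)$. Since $X_t$ and $w_t$ are Lipschitz,

$$\|\nu_t^K-\nu_t\|_{\rm BL}\le C\zeta(t)+C\|\nu_0^K-\nu_0\|_{\rm BL}.$$

The last term tends to zero almost surely.

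Define $g^{(i)}(\phi)=\mathbb E[p_{-i}(x-\phi)/p(x)]$. Then $\bar r_i=\pi_ig^{(i)}(\phi_i)$ and $\mathbb E[\varepsilon z_i]=\pi_i\nabla g^{(i)}(\phi_i)$.

Couple each Bernoulli variable with a Poisson variable of the same mean. The law of $y$, with or without latent $i$, is then within $O(1/K)$ in total variation of its law under the infinite-width model $\nu_t^K$. The corresponding densities and their gradients are uniformly close. They are bounded below on compact sets, and their ratios have the integrable envelope of Step 1. Hence every $g^{(i)}$ is within $o(1)$ in $C^1(B_R)$ of the function $g$ of $\nu^K_t$, uniformly in $i$ and $t$.

The Sherman–Morrison formula for $E_p^{-1}$ now turns (3) into

$$\dot\phi_i=\eta\,v(\phi_i)+o(1),\qquad \frac{\dot\pi_i}{\pi_i(0)}=(g(\phi_i)-1)\frac{\pi_i}{\pi_i(0)}+\lambda+o(1),$$

with $g$ and $v$ evaluated at $\nu^K_t$. Comparison with (10) gives $\zeta(t)\le C\int_0^t\zeta+o(1)$. By Grönwall's inequality, $\sup_{[0,T]}\zeta\to0$.

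Dominated convergence then gives $F(\theta_K(T))\to F(\nu_T)$. Therefore

$$\limsup_{K\to\infty}\ \sup_{t\ge T}F(\theta_K(t))\le F(\nu_T)+\frac{\lambda_0|\nu_0|}{1+T}.$$

Letting $T\to\infty$ proves Theorem 4.3. ∎

### A.5 Feature recovery

*Proof of Proposition 4.4.* For a measure $\mathcal A$ on lines, let $\mathcal C\mathcal A(\xi)=\int|\xi\cdot u|\,\mathcal A(d[u])$, where $|u|=1$. This *cosine transform* determines $\mathcal A$ (Schneider, 2014, Section 3.5), and its values at the basis vectors bound $|\mathcal A|$.

By weak compactness, it suffices to prove the following. Along every sequence of models with $F\to0$, and for every unit $\xi$,

$$\mathcal C\mathcal A_*(\xi)-\omega(\delta)\le\liminf\mathcal C\mathcal A^\delta(\xi)\le\limsup\mathcal C\mathcal A^\delta(\xi)\le\mathcal C\mathcal A_*(\xi), \tag{16}$$

where $\omega(\delta)\to0$ is independent of $\xi$ and of the sequence.

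For a prior $q$, write $\bar q=\min\{q,1-q\}$, $o=\bar q/(1-\bar q)$ and $\psi_q(t)=-\log|1-q+qe^{\mathrm it}|^2$. If $o<1$,

$$\psi_q(t)=2\sum_{j\ge1}\frac{(-1)^{j+1}o^j}j\,(1-\cos jt).$$

Put $c_0=\int_0^\infty2(1-\cos t)t^{-2}dt$. Termwise integration gives the first formula below, and monotone convergence extends it to $o=1$:

$$\int_0^\infty\psi_q(tu)\,\frac{dt}{t^2}=c_0\,\bar q\,|u|,\qquad \int_T^\infty\psi_q(tu)\,\frac{dt}{t^2}\le\frac{C\bar q}T . \tag{17}$$

The second follows from the first and from the fact that $\psi_q\ge0$ has mean $2\log(1+o)\le4\bar q$ over a period. Also $\psi_q(t)$ is comparable to $\bar q\,t^2$ for $|t|\le1$, with absolute constants.

By Pinsker's inequality, the characteristic function of $y$ converges locally uniformly to that of $s$, which has no zeros. Thus, locally uniformly,

$$\Psi(\xi):=\sum_i\psi_{\pi_i}(\xi\cdot\phi_i)\ \longrightarrow\ \Psi_*(\xi):=2\int(1-\cos\xi\cdot\phi)\,d\nu_* .$$

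We have $\Psi_*(\xi)\le C|\xi|$ and $\int_0^\infty\Psi_*(t\xi)t^{-2}dt=c_0\,\mathcal C\mathcal A_*(\xi)$. Evaluating $\Psi$ at the basis vectors divided by $R$, and then divided by $\delta$, gives

$$\limsup\sum_i\bar\pi_i|\phi_i|^2\le C,\qquad \limsup\sum_{|\phi_i|<\delta}\bar\pi_i|\phi_i|^2\le C\delta . \tag{18}$$

The first bound gives $\Psi(t\xi)\le Ct^2$ near zero. Hence $\int_0^T\Psi(t\xi)t^{-2}dt\to\int_0^T\Psi_*(t\xi)t^{-2}dt$ for every $T$.

By (17) and (18),

$$\limsup c_0\,\mathcal C\mathcal A^\delta(\xi)\le\int_0^T\Psi_*(t\xi)\,\frac{dt}{t^2}+\frac C{\delta^2T}.$$

Letting $T\to\infty$ proves the upper bound in (16).

For the lower bound, take $T=\delta^{-1/2}$. By (18), atoms of norm below $\delta$ contribute at most $CT\delta=C\sqrt\delta$ to the integral over $[0,T]$. The omitted tail of $\Psi_*$ is at most $C\int\min\{|\phi|,\sqrt\delta\}\,d\nu_*$, which tends to zero with $\delta$. This proves (16). ∎

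### A.6 A trap for fixed amplitudes

*Proof of Proposition 4.5.* The data have all exponential moments, so Step 1 of Appendix A.4 still applies. Take

$$\nu_0=7\delta_L+n\,\delta_{-L/n}+n^{-1}\mathrm{Leb}|_{[-7,7]} .$$

As $n\to\infty$, the law of $y$ converges to that of $L(\mathrm{Poisson}(7)-1)$, with bounded second moments. Let $N\sim\mathrm{Poisson}(6)$. By (4), data processing and Jensen's inequality,

$$\lim_nF(\nu_0)\le1-6\log\tfrac76+\mathbb E\log\tfrac{N+1}7\le1-6\log\tfrac76<\tfrac1{12}.$$

Define the phase $\vartheta(\nu)=\int\sin\phi\,d\nu$. Then $\vartheta(\nu_0)\to-L$. Fix $n$ large and $\lambda_0$ small, so that $|\vartheta(\nu_0)+L|<L/4$ and, by (11), $F(\nu_t)\le1/6$ for all $t$.

Pinsker's inequality bounds the difference of the characteristic functions at frequency one:

$$|\hat p_t(1)-\hat p_*(1)|\le3^{-1/2}<e^{-1/2}=\hat p_*(1).$$

So $\hat p_t(1)$ has positive real part. Its argument is $\vartheta(\nu_t)$ modulo $L$. By continuity, $|\vartheta(\nu_t)+L|<L/4$ for all $t$.

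Suppose $F(\nu_t)\to0$ along a sequence of times. The characteristic functions then converge uniformly on $[0,1]$ to $\hat p_*$, which has no zeros. Their continuous logarithms converge as well, so $\vartheta(\nu_t)\to6\sin L=0$. This is a contradiction. ∎
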